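# Fully polynomial classical surrogates for patches of quantum landscapes, up to the optimal radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lerch et al. showed that the expectation landscape of a quantum circuit with $m$ parameters has an efficient classical surrogate, at constant error, on any patch of radius $r=O(1/\sqrt m)$. The cost of their surrogate becomes superpolynomial once the error tends to zero or $r\sqrt m$ grows. We construct a surrogate with root mean square error $\epsilon$ at cost $\mathrm{poly}(M,1/\epsilon)\,e^{O(mr^2)}$, where $M$ is the number of parameterized gates. The circuit may have any depth, contain arbitrary fixed channels and reuse its parameters. This gives inverse-polynomial error in polynomial time up to radius $O(\sqrt{\log m/m})$, and we prove that no black-box method reaches a larger radius at this accuracy. The main ingredient is that the Taylor coefficients of every such circuit form a tensor of approximately low rank. Around a Clifford circuit, the algorithm is fully classical or needs only Pauli measurements of the initial state.

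## I. Introduction

A classical surrogate replaces repeated calls to a parameterized quantum circuit by one round of data collection followed by classical computation [2]. Surrogates of small regions, or *patches*, are of particular interest because known warm-start guarantees concern such regions [3]. *How large a patch can be handed to a classical computer, and how accurately?*

Lerch et al. [1] gave the first general answer. For a landscape with $m$ parameters and bounded derivatives, a truncated Taylor series is an efficient constant-error surrogate. This holds on average over a patch of radius $O(1/\sqrt m)$, and everywhere on a patch of radius $O(1/m)$. Truncation at order $\kappa$ costs $m^{O(\kappa)}$, and $\kappa$ must grow when the error shrinks or the patch widens. The authors considered polynomial guarantees on larger patches unlikely.

To our knowledge, these thresholds have not been improved for general circuits. Near Clifford circuits, perturbative truncations [4–6] meet the same obstacle. Meyer et al. [4] prove superpolynomial costs for the Taylor surrogate on larger patches and leave open whether a better method exists. Sampling methods [7, 8] have cost bounds exponential in the sum of the absolute angles, which is of order $\sqrt m$ at radius $1/\sqrt m$; Ref. [9] gives recent practical improvements. Tensor trains have also been fitted to quantum landscapes [10–12]. The closest such work is by Nair and Ferrie [12], who compress the Taylor coefficients on a patch. Their bounds contain the compression error as a problem-dependent term.

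In this work we prove that, in a suitable norm, the Taylor coefficients of a circuit are *always* compressible, and that polynomially many measurements suffice to find the compression. For polynomial-size circuits, the regimes of polynomial cost change as follows.

| | Ref. [1], constant error | This work, error $1/\mathrm{poly}(m)$ |
|---|---|---|
| Average case | $r=O(1/\sqrt m)$ | $r=O(\sqrt{\log m/m})$, optimal |
| Worst case | $r=O(1/m)$ | $r=O(\log m/m)$, optimal |

The first row is our main result. The upper bound in the second row is routine importance sampling. Our proofs use the circuit structure, whereas Theorem 1 of Ref. [1] assumes only that derivatives are bounded and measurable. We show that this weaker assumption cannot give our conclusion.

## II. Background

### A. Circuits and surrogates

Consider a finite-dimensional system with initial state $\rho$ and an observable $O$ with $\|O\|\le1$. Let

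$$F(z)=\mathrm{Tr}\big[O\,\mathcal N_M\mathcal U_M(z_M)\cdots\mathcal N_1\mathcal U_1(z_1)(\rho)\big].\tag{1}$$

The $\mathcal N_t$ are arbitrary fixed channels, and $\mathcal U_t(z_t)$ is conjugation by $e^{-\mathrm i z_tH_t}$, with $H_t$ Hermitian and $\|H_t\|\le1/2$. Gate $t$ is driven by parameter $j(t)\in\{1,\dots,m\}$ with a known weight $w_t>0$, and every parameter drives at least one gate. The landscape is

$$f(\alpha)=F\big(w_1\alpha_{j(1)},\dots,w_M\alpha_{j(M)}\big),\qquad \sum_{t:\,j(t)=j}w_t\le\gamma\quad\text{for all }j.\tag{2}$$

Its partial derivatives of order $k$ are bounded by $\gamma^k$, so $\gamma$ plays the same role as in Ref. [1]. The model contains the circuits for which Ref. [1] verifies its assumptions, as well as their noisy versions. It also contains Trotterized evolutions with tunable couplings, where $\gamma$ is proportional to the evolution time whatever the number of steps.

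The center of a patch can be absorbed into the $\mathcal N_t$, so we take the patch to be $[-r,r]^m$. We write

$$K=\gamma^2mr^2 .$$

A *shot* runs the circuit once at chosen gate angles $z$ and returns a number in $[-1,1]$ with mean $F(z)$. As in the parameter-shift rule, the angles may lie outside the patch, and gates sharing a parameter may be shifted separately. A *surrogate* is a function $\tilde f$ that is built from shots and then evaluated classically. Running times count arithmetic operations and draws from explicit one-dimensional distributions.

A distribution $\mu$ on the patch is *sign-symmetric* if it is invariant under changing the sign of any one coordinate. Examples are the uniform distribution and any fixed magnitudes with independent random signs. We write $\|g\|_\mu^2=\mathbb E_{\mu}|g|^2$.

### B. Derivative samples and tensor trains

For $k\in\mathbb N^M$, let $T(k)=\partial^kF(0)$. A *derivative sample* at $k$ is an independent random number in $[-1,1]$ with mean $T(k)$. One shot provides one such sample (Lemma 1). Our algorithms access the circuit only through these samples.

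A *tensor train* is a function on $\{0,1\}^M$ of the form

$$x\mapsto u^{\mathsf T}A_M(x_M)\cdots A_1(x_1)e_1,$$

where the $A_t(b)$ are matrices, $u$ is a vector and $e_1$ is the first basis vector.

## III. General patches

### A. Error guarantees

**Theorem 1 (General surrogation guarantee).** *Let $f$ be as in Eq. (2), let $r>0$ and let $\epsilon,\delta\in(0,1)$. There are randomized algorithms, using non-adaptive shots, with the following guarantees.*

*(a) Average case. For every sign-symmetric $\mu$ on the patch, the output satisfies $\|\tilde f-f\|_\mu\le\epsilon$ with probability at least $1-\delta$. The algorithm does not depend on $\mu$. The number of shots, the construction time and the time per evaluation are at most*

$$\mathrm{poly}(M,1/\epsilon)\;e^{O(\gamma^2mr^2)}\,\log(2/\delta).$$

*(b) Worst case. With probability at least $1-\delta$, the output satisfies $|\tilde f-f|\le\epsilon$ on the whole patch. The costs are at most $\mathrm{poly}(M,1/\epsilon)\,e^{O(\gamma mr)}\log(2/\delta)$.*

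*The polynomials and implied constants are universal.*

By Markov's inequality, part (a) gives error at most $\epsilon/\sqrt p$ outside a set of $\mu$-measure $p$. This is the form of guarantee used in Ref. [1]. The theorem is already an improvement at $r=1/\sqrt m$, where Taylor truncation costs $m^{O(\log m/\log\log m)}$ for $\epsilon=1/m$.

The proof of part (a), in Appendix B, has three steps. First, the factors of the Taylor series in which a parameter occurs at least twice have total weight at most $e^K$, so they can be sampled. The remaining series is multilinear, and its mean square is controlled by a weighted sum of squares of the $T(k)$.

The second step uses the circuit structure. Each derivative acts on either the ket or the bra. When the set of differentiated gates is random and sparse, the subsets acting on the two sides are nearly independent. Each side is then a random vector of norm at most one. Its second-moment operator has at most $D$ eigenvalues above $1/D$, regardless of the Hilbert space dimension. Projecting both sides shows that the coefficient tensor is close to rank $O(D^2)$ across every cut of the circuit in time.

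Third, a tensor with this property can be completed to a tensor train from polynomially many noisy entries.

### B. Limits on the patch size

For lower bounds, the algorithm knows the whole circuit except for an observable with eigenvalues $\pm1$. Each shot returns the measured sign. The algorithm may be adaptive and computationally unbounded. It uses at most $N_s$ shots and must succeed with probability $2/3$.

**Theorem 2 (Shot lower bounds).** *Let $\gamma=1$, $M=m$ and $0<r\le1$. In (a) and (b), let $\mu$ be uniform, put $L=\ln(1/(8\epsilon))$ and assume $0<L\le K$.*

*(a) For some circuit, achieving $\|\tilde f-f\|_\mu\le\epsilon$ requires*
$$N_s+1\ge\tfrac1{10}\exp\big(\sqrt{KL}/2000\big).$$

*(b) For some circuit of single-qubit Pauli rotations, it requires*
$$N_s+1\ge\tfrac18\,3^{-\lfloor L/3\rfloor}\binom{\lfloor K/3\rfloor}{\lfloor L/3\rfloor}.$$

*(c) For some circuit of single-qubit Pauli rotations, worst-case error below $1$ requires $N_s+1\ge2^{\lfloor mr/3\rfloor}$.*

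Fix $c>0$ and take $\epsilon=m^{-c}$. If $mr^2/\log m\to\infty$, both (a) and (b) are superpolynomial. The radius $\sqrt{\log m/m}$ is therefore optimal at inverse-polynomial error, even for Pauli rotations. Part (c) shows that the worst-case radius $\log m/m$ is optimal even at constant error.

The next statement explains why Theorem 1 is formulated for circuits.

**Proposition 1 (Derivative bounds do not suffice).** *Let $r=1/\sqrt m$ and let $\mu$ be uniform. There is a family of parameterized channels whose landscapes, together with all their partial derivatives, are bounded by $1$ on the patch, and for which achieving $\|\tilde f-f\|_\mu\le1/m$ requires $m^{\Omega(\log m/\log\log m)}$ shots.*

These landscapes are multilinear, so finite differences estimate their constant-order derivatives efficiently. They thus satisfy the hypotheses of Theorem 1 of Ref. [1]. Theorem 2 and Proposition 1 are proved in Appendix C.

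## IV. Near-Clifford patches

At a Clifford point, derivative samples can be produced without running the circuit.

**Theorem 3 (Near-Clifford time and sample complexity).** *Let the $\mathcal N_t$ be Clifford unitaries on $n$ qubits, and let $H_t=P_t/2$ for Pauli operators $P_t$. Let $O=\sum_Pa_PP$ have $\mathrm{poly}(n)$ terms and $\|a\|_1\le1$. Then Theorem 1 holds with an extra factor $\mathrm{poly}(n)$ in time and with each shot replaced by at most one Pauli measurement of $\rho$. If Pauli expectations of $\rho$ are classically computable in polynomial time, the algorithms are fully classical.*

*Proof.* Draw $P$ with probability $|a_P|/\|a\|_1$ and propagate it backwards through Eq. (A1) below. A Clifford unitary maps a Pauli operator to a signed Pauli operator. A derivative maps $P$ to $\frac{\mathrm i}{2}[P_t,P]$, which is zero or a signed Pauli operator. If the final result is zero, return zero. Otherwise measure it on $\rho$, or compute its expectation, and multiply by $\|a\|_1\operatorname{sgn}a_P$. This is a derivative sample. ∎

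In particular, polynomial-size Clifford circuits on stabilizer inputs, perturbed by $m$ Pauli rotations with independent symmetric angles of size $O(\sqrt{\log m/m})$, can be simulated on average to inverse-polynomial error in classical polynomial time. This improves both the radius and the accuracy in Theorems 2 and 3 of Ref. [1]. For the worst-case part, the corresponding cost of evaluating a single point already follows from Pauli path sampling [7].

## V. Discussion

The limit $1/\sqrt m$ and the restriction to constant error come from listing Taylor coefficients one at a time. The coefficients of a quantum circuit are redundant enough to remove both restrictions. At inverse-polynomial accuracy, Theorems 1 and 2 determine the largest efficiently surrogatable radius up to a constant factor.

The polynomial in Theorem 1(a) has large degree, and we make no claim about practical performance. An average-case guarantee also need not hold at points selected by an optimizer. The lower bounds treat the observable as a black box and do not apply to the setting of Theorem 3.

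Two questions remain open at constant error. For circuits, our bounds place the average-case threshold between $\sqrt{\log m/m}$ and $\log m/\sqrt m$. Under derivative bounds alone, we do not know whether $1/\sqrt m$ can be exceeded.

## References

[1] S. Lerch, R. Puig, M. S. Rudolph, A. Angrisani, T. Jones, M. Cerezo, S. Thanasilp and Z. Holmes, *Efficient quantum-enhanced classical simulation for patches of quantum landscapes*, PRX Quantum 7, 020359 (2026), arXiv:2411.19896.

[2] F. J. Schreiber, J. Eisert and J. J. Meyer, *Classical surrogates for quantum learning models*, arXiv:2206.11740.

[3] H. Mhiri et al., *A unifying account of warm start guarantees for patches of quantum landscapes*, arXiv:2502.07889.

[4] S. Meyer, F. Scala, F. Tacchino and A. Lucchi, *Gradient scalability and Taylor surrogation of quantum cost landscapes*, arXiv:2507.06344.

[5] T. Begušić, K. Hejazi and G. K.-L. Chan, *Simulating quantum circuit expectation values by Clifford perturbation theory*, arXiv:2306.04797.

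[6] R. Zhang et al., *Clifford perturbation approximation for quantum error mitigation*, arXiv:2412.09518.

[7] P. Rall, D. Liang, J. Cook and W. Kretschmer, *Simulation of qubit quantum circuits via Pauli propagation*, Phys. Rev. A 99, 062337 (2019).

[8] S. Bravyi et al., *Simulation of quantum circuits by low-rank stabilizer decompositions*, Quantum 3, 181 (2019).

[9] M. S. Rudolph, R. Puig, S. Thabet and Z. Holmes, *Pushing beyond the memory barrier in propagation algorithms with randomization*, arXiv:2610.28845.

[10] T. Hao et al., *Variational quantum algorithm landscape reconstruction by low-rank tensor completion*, arXiv:2405.10941.

[11] S. Shin, R. Sweke and J. Eisert, *Learning quantum functions using tensor cross interpolation*, arXiv:2611.35116.

[12] S. R. Nair and C. Ferrie, *Local tensor-train surrogates for quantum learning models*, arXiv:2604.25631.

[13] D. O. Theis, *"Proper" shift rules for derivatives of perturbed-parametric quantum evolutions*, Quantum 7, 1052 (2023); L. Banchi, D. Branford and C. Waghela, arXiv:2510.05289.

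[14] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33, 2295 (2011); I. Oseledets and E. Tyrtyshnikov, *TT-cross approximation for multidimensional arrays*, Linear Algebra Appl. 432, 70 (2010).

[15] B. Balle, X. Carreras, F. M. Luque and A. Quattoni, *Spectral learning of weighted automata*, Mach. Learn. 96, 33 (2014).

[16] A. Bakshi et al., *Learning the closest product state*, arXiv:2411.04283, Appendix B.

[17] J. Mourtada and L. Rosasco, *An elementary analysis of ridge regression with random design*, C. R. Math. 360, 1055 (2022).

[18] D. W. Berry and H. M. Wiseman, *Optimal states and almost optimal adaptive measurements for quantum interferometry*, Phys. Rev. Lett. 85, 5098 (2000).

[19] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. (Cambridge University Press, 1985).

## Appendix A: Preliminaries

We use multi-index notation: $|k|=\sum_tk_t$, $k!=\prod_tk_t!$ and $w^k=\prod_tw_t^{k_t}$. For $k\in\mathbb N^M$, define $d(k)\in\mathbb N^m$ by $d_j(k)=\sum_{t:\,j(t)=j}k_t$.

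With $\mathcal D_t=-\mathrm i[H_t,\cdot\,]$, differentiating Eq. (1) gives

$$T(k)=\mathrm{Tr}\big[O\,\mathcal N_M\mathcal D_M^{k_M}\cdots\mathcal N_1\mathcal D_1^{k_1}(\rho)\big].\tag{A1}$$

The adjoints of $\mathcal N_t$ and $\mathcal D_t$ do not increase the operator norm. Hence $T(k)\in[-1,1]$, and the Taylor series

$$f(\alpha)=\sum_{k\in\mathbb N^M}T(k)\frac{w^k}{k!}\,\alpha^{d(k)}\tag{A2}$$

converges absolutely.

The following shift rule is known [13] and goes back to the interpolation formula of M. Riesz.

**Lemma 1 (Derivative samples).** *For every $k$, one shot yields a derivative sample at $k$.*

*Proof.* For $l\in\mathbb Z$, put $s_l=(2l+1)\pi/2$. The numbers $s_l^{-2}$ sum to one, and the Fourier series of the triangle wave gives

$$\mathrm i\omega=\sum_{l\in\mathbb Z}(-1)^ls_l^{-2}e^{\mathrm i\omega s_l}\qquad(|\omega|\le1).$$

The function $F$ is a finite combination of exponentials $e^{\mathrm i\omega\cdot z}$ with $\omega\in[-1,1]^M$. So $\partial_t$ acts on $F$ and its derivatives as an average: draw $l$ with probability $s_l^{-2}$, shift $z_t$ by $s_l$, and multiply by $(-1)^l$. Do this independently for each of the $|k|$ derivatives, take one shot at the total shift, and multiply by the signs. ∎

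For Pauli rotations, each shift reduces to $\pm\pi/2$ by periodicity. In general $\Pr[|s_l|>s]=O(1/s)$, so polynomially many shifts are all polynomially bounded with high probability.

## Appendix B: General surrogation guarantee

### 1. Summary of the key results

Let $\mathcal L$ be the set of $\ell\in\mathbb N^M$ with $d_j(\ell)\ne1$ for every $j$. Give it the distribution

$$\beta(\ell)=\frac1{\mathcal Z}\frac{r^{|\ell|}w^\ell}{\ell!},$$

where $\mathcal Z$ is the normalizing constant. To sample from $\beta$, treat each parameter separately. Draw independent Poisson variables of means $rw_t$ for its gates, and redraw if they sum to one. A redraw has probability at most $1/e$.

For $\ell\in\mathcal L$, define

$$J_\ell=\{t:d_{j(t)}(\ell)=0\},\qquad T_\ell(x)=T(\ell+x)\quad\text{for }x\in\{0,1\}^{J_\ell}.$$

Put $\lambda_t=4\gamma r^2w_t$, so that $\sum_t\lambda_t\le4K$. Let $\nu$ be the product distribution on $\{0,1\}^{J_\ell}$ given by

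$$\nu(x)=\lambda^x\Big/\prod_{t\in J_\ell}(1+\lambda_t).$$

To a real function $g$ on this cube, associate the polynomial

$$p_g(\zeta)=\sum_xg(x)\,w^x\zeta^{d(x)},\qquad\zeta\in\mathbb C^m.$$

Finally, let $\xi_j=2e^{\mathrm i\theta_j}$, where the $\theta_j$ are independent with density $(1+\cos\theta)/2\pi$. Their joint law is a Riesz product. We write $\xi\alpha$ for the coordinatewise product.

**Proposition 2 (Reduction to coefficients).** *We have $\mathcal Z\le e^K$ and*

$$f(\alpha)=\mathcal Z\;\mathbb E_{\ell\sim\beta,\,\xi}\big[(\alpha/r)^{d(\ell)}\,p_{T_\ell}(\xi\alpha)\big].\tag{B1}$$

*For every sign-symmetric $\mu$ on the patch and every $g$,*

$$\mathbb E_{\alpha\sim\mu,\,\xi}\,|p_g(\xi\alpha)|^2\le e^{4K}\|g\|_\nu^2.\tag{B2}$$

**Proposition 3 (Low rank across every cut).** *Fix $\ell\in\mathcal L$ and $s\le M$. View $T_\ell(x,y)$ as a matrix, where $x$ collects the coordinates $t\le s$ and $y$ the others. For every integer $D\ge1$ there is a real matrix $T'$ of rank at most $2D^2$ with*

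$$\|T_\ell-T'\|_\nu^2\le2e^K/D.$$

**Proposition 4 (Completion from noisy entries).** *Let $\nu$ be a known product distribution on $\{0,1\}^M$, let $g:\{0,1\}^M\to[-1,1]$, and let $\eta,\delta\in(0,1)$ and $R\ge1$. Suppose that for every $t$, the matrix $g(x_{\le t},x_{>t})$ is within squared $\nu$-distance*

$$\Delta=\frac{\delta\eta^2}{32(M+1)}$$

*of a real matrix of rank at most $R$. Suppose also that a query at $x$ returns an independent number in $[-1,1]$ with mean $g(x)$.*

*Then $\mathrm{poly}(M,R,1/\eta,1/\delta)$ non-adaptive queries and operations produce a tensor train $\tilde g$ such that $\|\tilde g-g\|_\nu\le\eta$ with probability at least $1-\delta$.*

Proposition 3 is the main new ingredient. Proposition 4 is an auxiliary tool that follows the sequential approach of tensor-train approximation, spectral learning and matrix product state tomography [14–16]. Its proof uses the leave-one-out argument of Ref. [17].

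### 2. Reduction to coefficients: Proof of Proposition 2

Put $s_j=r\sum_{t:\,j(t)=j}w_t\le\gamma r$. Since $e^s-s\le e^{s^2}$ for $s\ge0$,

$$\mathcal Z=\prod_j(e^{s_j}-s_j)\le e^K.$$

Every $k$ has a unique decomposition $k=\ell+x$ with $\ell\in\mathcal L$, $x\in\{0,1\}^{J_\ell}$ and $d(x)\in\{0,1\}^m$. Here $x$ collects the parameters that occur exactly once, and $k!=\ell!$.

We have $\mathbb E\xi_j=1$ and $\mathbb E\xi_j^h=0$ for $h\ge2$. Averaging $p_{T_\ell}(\xi\alpha)$ over $\xi$ therefore retains exactly the terms with $d(x)\in\{0,1\}^m$. Equation (B1) is thus a regrouping of Eq. (A2).

For Eq. (B2), condition on the magnitudes $|\alpha_j|$. The signs of the nonzero coordinates are independent and uniform. The densities $(1\pm\cos\theta)/2\pi$ average to the uniform density. Hence the $\xi_j\alpha_j$ are independent and uniform on circles of radius at most $2r$, and distinct monomials are orthogonal.

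Using Cauchy–Schwarz and $\sum_{x:\,d(x)=d}w^x\le\gamma^{|d|}$, we obtain

$$
\begin{aligned}
\mathbb E|p_g(\xi\alpha)|^2
&\le\sum_d(2r)^{2|d|}\Big(\sum_{x:\,d(x)=d}g(x)w^x\Big)^2\\
&\le\sum_x(4\gamma r^2)^{|x|}w^xg(x)^2
=\|g\|_\nu^2\prod_{t\in J_\ell}(1+\lambda_t).
\end{aligned}
$$

The last product is at most $e^{4K}$. ∎

### 3. Low rank: Proof of Proposition 3

*Separating ket and bra.* For fixed $y$, propagate $O$ backwards through the factors with $t>s$ in Eq. (A1). This gives an operator $O_y$ with $\|O_y\|\le1$ that does not depend on $x$.

Purify $\rho$ to $\psi$ and dilate $\mathcal N_1,\dots,\mathcal N_s$ to isometries $V_1,\dots,V_s$. Set

$$\psi(z)=V_se^{-\mathrm iz_sH_s}\cdots V_1e^{-\mathrm iz_1H_1}\psi,\qquad\psi_k=2^{|k|}\partial^k\psi(0).$$

Since $\|2H_t\|\le1$, we have $\|\psi_k\|\le1$. Operators act as the identity on all added registers.

Let $J=\{t\in J_\ell:t\le s\}$, and let $\ell'$ be the restriction of $\ell$ to $t\le s$. The numbers $q_c=2^{-|\ell'|}\binom{\ell'}{c}$, for multi-indices $0\le c\le\ell'$, sum to one. For $a,b\in\{0,1\}^J$, define

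$$\phi_a=\sum_c\sqrt{q_c}\;\psi_{a+c}\otimes|c\rangle,\qquad\chi_b=\sum_c\sqrt{q_c}\;\psi_{b+\ell'-c}\otimes|c\rangle.$$

These vectors have norm at most one and do not depend on $y$. The supports of $x$ and $\ell'$ are disjoint. Applying the Leibniz rule to $\partial^{\ell'+x}\langle\psi(z)|O_y|\psi(z)\rangle$ at $z=0$ gives

$$T_\ell(x,y)=2^{-|x|}\sum_{a+b=x}\langle\chi_b|O_y|\phi_a\rangle.\tag{B3}$$

*Projecting both sides.* Define

$$\sigma=\sum_a(\lambda/2)^a|\phi_a\rangle\langle\phi_a|,\qquad\tau=\sum_b(\lambda/2)^b|\chi_b\rangle\langle\chi_b|.$$

Both have trace at most $W=\prod_{t\in J}(1+\lambda_t/2)$. Let $P$ and $Q$ project onto $D$ leading eigenvectors of $\sigma$ and $\tau$ respectively, or onto the whole space if its dimension is smaller. Then

$$\|(1-P)\sigma\|\le W/D,\qquad\|(1-Q)\tau\|\le W/D.$$

Replace $O_y$ by $QO_yP$ in Eq. (B3), and let $T'(x,y)$ be the real part of the result. It depends on $y$ only through a real-linear function of at most $D^2$ complex matrix entries. Hence $T'$ has rank at most $2D^2$.

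*Bounding the error.* Fix $y$ and put

$$E=O_y-QO_yP=O_y(1-P)+(1-Q)O_yP.$$

The right side of Eq. (B3) is an average of $2^{|x|}$ terms. Apply Jensen's inequality, and then drop the requirement that $a$ and $b$ have disjoint supports:

$$
\sum_x\lambda^x|T_\ell(x,y)-T'(x,y)|^2
\le\sum_{a,b}(\lambda/2)^a(\lambda/2)^b|\langle\chi_b|E|\phi_a\rangle|^2
=\|\tau^{1/2}E\sigma^{1/2}\|_{\mathrm{HS}}^2.
$$

Since $P$ commutes with $\sigma$, the two parts of $E$ give orthogonal contributions in the Hilbert–Schmidt inner product. Thus

$$\|\tau^{1/2}E\sigma^{1/2}\|_{\mathrm{HS}}^2\le\mathrm{Tr}[\tau]\,\|(1-P)\sigma\|+\|(1-Q)\tau\|\,\mathrm{Tr}[\sigma]\le2W^2/D.$$

Divide by $\prod_{t\in J}(1+\lambda_t)$ to obtain the mean square error over $x$. The inequality $(1+\lambda_t/2)^2\le(1+\lambda_t)(1+\lambda_t/4)$ bounds the result by $2e^K/D$. This holds for every $y$, and so also on average. ∎

### 4. Completion: Proof of Proposition 4

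*The ideal tensor train.* For $0\le t\le M$, let $\mathcal H_t$ be the real $L^2(\nu)$ space of functions of $x_{t+1},\dots,x_M$. In particular, $\mathcal H_M=\mathbb R$. Put

$$v_t=g(x_1,\dots,x_t,\cdot)\in\mathcal H_t,\qquad\|v_t\|\le1.$$

Let $S_b:\mathcal H_{t-1}\to\mathcal H_t$ fix $x_t=b$. Since $\nu$ is a product distribution,

$$\mathbb E_{x_t}\|S_{x_t}h\|^2=\|h\|^2.\tag{B4}$$

For each $t$, draw $N=\lceil R/\Delta\rceil$ independent prefixes of length $t$ from $\nu$. Let $V_t:\mathbb R^N\to\mathcal H_t$ have the corresponding vectors $v_t$ as its columns. Define

$$G_t=V_t^*V_t,\qquad B_t(b)=V_t^*S_bV_{t-1},\qquad A_t(b)=(G_t+1)^{-1}B_t(b),\qquad u^{\mathsf T}=V_M.$$

Let $h_t=V_tA_t(x_t)\cdots A_1(x_1)e_1$. Then $h_0=g=v_0$, and $g^\circ=h_M$ is a tensor train.

*Approximation error.* Put $\Sigma_t=V_tV_t^*$ and

$$\Pi_t=V_t(G_t+1)^{-1}V_t^*=1-(\Sigma_t+1)^{-1}.$$

Then $0\le\Pi_t\le1$ and $h_t=\Pi_tS_{x_t}h_{t-1}$, so

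$$v_t-h_t=(1-\Pi_t)v_t+\Pi_tS_{x_t}(v_{t-1}-h_{t-1}).$$

Convexity of the square in an eigenbasis of $\Pi_t$, together with Eq. (B4), gives

$$\mathbb E\|v_t-h_t\|^2\le\mathbb E\,q_t+\mathbb E\|v_{t-1}-h_{t-1}\|^2,\qquad q_t=\langle v_t,(\Sigma_t+1)^{-1}v_t\rangle\le1.$$

The expectations are over the sampled prefixes and an independent $x\sim\nu$.

Let $\Sigma'=\Sigma_t+v_tv_t^*$. By the Sherman–Morrison formula,

$$\langle v_t,(\Sigma'+1)^{-1}v_t\rangle=\frac{q_t}{1+q_t}\ge\frac{q_t}2.$$

The $N+1$ vectors forming $\Sigma'$ are exchangeable, so

$$\mathbb E\,q_t\le\frac2{N+1}\,\mathbb E\,\mathrm{Tr}\big[\Sigma'(\Sigma'+1)^{-1}\big].$$

Let $P$ project onto the row space of the rank-$R$ approximation, so that $\mathbb E\|(1-P)v_t\|^2\le\Delta$. The operator $\Sigma'(\Sigma'+1)^{-1}$ is bounded above by both $1$ and $\Sigma'$. Its trace is therefore at most $R+\mathrm{Tr}[(1-P)\Sigma']$, which gives

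$$\mathbb E\,q_t\le\frac{2R}{N+1}+2\Delta\le4\Delta.$$

Summing over $t$, we find $\mathbb E\|g-g^\circ\|_\nu^2\le\delta\eta^2/8$. By Markov's inequality, $\|g-g^\circ\|_\nu\le\eta/2$ with probability at least $1-\delta/2$.

*Estimation error.* Each entry of $G_t$ or $B_t(b)$ has the form $\mathbb E_y[g(x,y)g(x',y)]$ for known prefixes $x,x'$. Drawing $y$ and multiplying two independent query results gives an unbiased estimate in $[-1,1]$. The entries of $u$ are queried directly.

Put $\vartheta=\eta/(8(M+1))$ and $\kappa=\vartheta/(8N^3)$. By Hoeffding's inequality, polynomially many non-adaptive queries estimate all entries to within $\kappa$ with probability at least $1-\delta/2$. Let $\tilde g$ be the tensor train formed from the estimate $\hat u$ and from $\hat A_t(b)=(\hat G_t+1)^{-1}\hat B_t(b)$. If an inverse fails to exist, output zero.

On the event that all estimates are accurate, the matrix errors have norm at most $N\kappa\le1/2$. Hence $\|(\hat G_t+1)^{-1}\|\le2$. Also $\|A_t(b)\|\le N$. The identity

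$$\hat A-A=(\hat G+1)^{-1}\big[(\hat B-B)-(\hat G-G)A\big]$$

then gives $\|\hat A_t(b)-A_t(b)\|\le4N^2\kappa$.

To control how these errors propagate, introduce the norms

$$|c|_t^2=c^{\mathsf T}(G_t+1)c,\qquad\|c\|\le|c|_t\le2N\|c\|.$$

We have $|A_t(b)c|_t^2=\langle S_bV_{t-1}c,\Pi_tS_bV_{t-1}c\rangle$. By Eq. (B4) and the bound above,

$$\mathbb E_{x_t}|A_t(x_t)c|_t^2\le|c|_{t-1}^2,\qquad|(\hat A_t(b)-A_t(b))c|_t\le\vartheta|c|_{t-1}.$$

Likewise $|u^{\mathsf T}c|\le|c|_M$ and $|(\hat u-u)^{\mathsf T}c|\le\vartheta|c|_M$.

So each of the $M+1$ exact factors is a contraction in mean square, and each perturbation has norm at most $\vartheta$. Expanding the product and using $|e_1|_0\le\sqrt2$ yields

$$\|\tilde g-g^\circ\|_\nu\le\sqrt2\big((1+\vartheta)^{M+1}-1\big)\le\eta/2.$$

The triangle inequality completes the proof. ∎

### 5. Mean square error: Proof of Theorem 1(a)

Set $\eta=\epsilon e^{-3K}/20$ and $N_0=\lceil\eta^{-2}\rceil$. The algorithm is as follows.

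1. Draw $\ell_1,\dots,\ell_{N_0}$ independently from $\beta$.
2. For each $a\le N_0$, apply Proposition 4 to $T_{\ell_a}$, with its coordinates in circuit order. Use derivative samples as queries, with accuracy $\eta$ and failure probability $1/(25N_0)$. Call the result $\tilde g_a$.
3. Draw independent copies $\xi^{(1)},\dots,\xi^{(N_0)}$ of $\xi$ and output

$$\tilde f(\alpha)=\frac{\mathcal Z}{N_0}\sum_{a=1}^{N_0}(\alpha/r)^{d(\ell_a)}\,\mathrm{Re}\,p_{\tilde g_a}(\xi^{(a)}\alpha).$$

*Cost.* Proposition 3 supplies the rank hypothesis in step 2, with $R=2\lceil2e^K/\Delta\rceil^2$. The construction therefore costs $\mathrm{poly}(M,1/\epsilon)e^{O(K)}$. Evaluation obeys the same bound, because the sum defining $p_{\tilde g}$ factorizes:

$$p_{\tilde g}(\zeta)=\hat u^{\mathsf T}\prod_{t\in J_\ell}\big(\hat A_t(0)+w_t\zeta_{j(t)}\hat A_t(1)\big)\,e_1.$$

Later gates stand to the left in this product.

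*Error.* Let $f^\circ$ be the output of step 3 with each $\tilde g_a$ replaced by the exact $T_{\ell_a}$. By Eq. (B1), it is an average of independent unbiased estimates of $f$. Using Eq. (B2), $|T_\ell|\le1$ and $|\alpha_j/r|\le1$, we get

$$\mathbb E\|f^\circ-f\|_\mu^2\le e^{6K}/N_0\le(\epsilon/20)^2.$$

With probability at least $24/25$, all completions in step 2 succeed. Condition on any such outcome of steps 1 and 2. The $\xi^{(a)}$ are independent of that outcome. Convexity and Eq. (B2), applied to $\tilde g_a-T_{\ell_a}$, give

$$\mathbb E_\xi\|\tilde f-f^\circ\|_\mu^2\le e^{6K}\eta^2=(\epsilon/20)^2.$$

By Markov's inequality, each of these two errors exceeds $\epsilon/4$ with probability at most $1/25$. Hence $\|\tilde f-f\|_\mu\le\epsilon/2$ with probability at least $22/25$.

*Confidence.* Take the pointwise median of an odd number $N_1=O(\log(2/\delta))$ of independent outputs. With probability at least $1-\delta$, at least three quarters of them have error at most $\epsilon/2$. Call these outputs good.

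At any point, at least half of all outputs have absolute error no smaller than that of the median. At least $N_1/4$ of those are good. So the squared error of the median is at most $4/N_1$ times the sum of the squared errors of the good outputs. Its $\mu$-average is at most $\epsilon^2$. ∎

### 6. Worst-case error: Proof of Theorem 1(b)

Put $\Lambda=r\sum_tw_t\le\gamma mr$, and draw the $k_t$ independently from Poisson distributions of means $rw_t$. With $u=\alpha/r$, Eq. (A2) becomes

$$f(ru)=e^\Lambda\,\mathbb E\big[T(k)u^{d(k)}\big].$$

Let $\tilde f$ be the empirical mean of $N_0$ independent draws, with $T(k)$ replaced by a derivative sample. Each term is bounded by $e^\Lambda$.

On $[-1,1]^m$, the monomial $u^{d(k)}$ is $|k|$-Lipschitz in the supremum norm, and $\mathbb E|k|=\Lambda$. By Markov's inequality, $\tilde f-f$ is $21\Lambda e^\Lambda$-Lipschitz in $u$ with probability at least $0.95$.

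It then suffices to have error at most $\epsilon/2$ on a grid of spacing $\epsilon/(42(1+\Lambda)e^\Lambda)$. By Hoeffding's inequality and a union bound, this holds with probability at least $0.95$ for

$$N_0=O\big(e^{2\Lambda}\epsilon^{-2}m(\Lambda+\log(2/\epsilon))\big).$$

A pointwise median of $O(\log(2/\delta))$ independent outputs raises the success probability to $1-\delta$. ∎

## Appendix C: Lower bounds

### 1. Counting landscapes

Suppose that a family $\mathcal C$ of landscapes has pairwise distances greater than $2\epsilon$. Once its internal randomness is fixed, an algorithm using $N_s$ binary shots has at most $2^{N_s}$ possible outputs. Each output is within $\epsilon$ of at most one member of $\mathcal C$. Success with probability $2/3$ therefore requires $2^{N_s}\ge\frac23|\mathcal C|$, so

$$N_s+1\ge\log_2|\mathcal C|\ge\ln|\mathcal C|.\tag{C1}$$

We obtain large families by a standard Gaussian width argument.

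**Lemma 2.** *Suppose that a circuit ends with a projective measurement with outcome $y$. Suppose there are real unit vectors $a(y)$ and real vectors $b(\alpha)$ of norm at most one such that, for $\alpha\sim\mu$,*

$$\mathbb E\langle a(y),b(\alpha)\rangle=c\ge8\epsilon,\qquad\|\mathbb E\,bb^{\mathsf T}\|\le s.$$

*Then surrogating $f_o(\alpha)=\mathbb E[o(y)\mid\alpha]$ to error $\epsilon$ in $\|\cdot\|_\mu$, for an unknown sign-valued function $o$, requires $N_s+1\ge c^2/(8s)$.*

*Proof.* Let $\mathcal C$ be a maximal family of functions $f_o$ with pairwise distances greater than $2\epsilon$. For a standard Gaussian vector $\Gamma$, put

$$o(y)=\operatorname{sgn}\langle\Gamma,a(y)\rangle,\qquad G(\alpha)=\langle\Gamma,b(\alpha)\rangle.$$

Then $\mathbb E_\Gamma\langle f_o,G\rangle_\mu=\sqrt{2/\pi}\,c$ and $\mathbb E_\Gamma\|G\|_\mu\le1$.

By maximality, $f_o$ is within $2\epsilon$ of some $h\in\mathcal C$. For each fixed $h$, the variable $\langle h,G\rangle_\mu$ is a centered Gaussian of variance $\|\mathbb E[hb]\|^2\le s$. The usual bound on the expected maximum of Gaussian variables gives

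$$\sqrt{2/\pi}\,c\le2\epsilon+\sqrt{2s\ln|\mathcal C|}.$$

Since $2\epsilon\le c/4$, the last square root is at least $c/2$. Now apply Eq. (C1). ∎

### 2. Patch size: Proof of Theorem 2

For an integer $q\ge1$, form $B=\lfloor K/(3q^2)\rfloor$ disjoint blocks, each with $\lceil2q^2/r^2\rceil\le3q^2/r^2$ parameters. Unused parameters act on an idle qubit. Let $\theta_i$ be the sum of the parameters in block $i$.

Under the uniform distribution, the $\theta_i$ are independent and symmetric. Since $0\le\sin x/x\le e^{-x^2/6}$ on $(0,\pi]$,

$$0\le\mathbb E\cos(2\theta_i/q)=\Big(\frac{\sin(2r/q)}{2r/q}\Big)^{\lceil2q^2/r^2\rceil}\le e^{-4/3}<\frac13.\tag{C2}$$

*(a)* Take $q=\lceil10(K/L)^{1/4}\rceil$, so that $10\le q\le11(K/L)^{1/4}$. Give each block a $q$-level register in the sine state used for phase estimation [18]:

$$\sqrt{2/q}\,\sum_{p=0}^{q-1}\sin(\pi p/q)|p\rangle.$$

Each parameter of the block drives the generator $\sum_p(p/q-1/2)|p\rangle\langle p|$ on this register. At the end, measure the cyclic shift $|p\rangle\mapsto|p+1\bmod q\rangle$, and write its eigenvalue as $e^{\mathrm iy_i}$. The amplitude of $|0\rangle$ vanishes, so

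$$\mathbb E[e^{\mathrm iy_i}\mid\alpha]=e^{\mathrm i\theta_i/q}\,\frac2q\sum_{p=0}^{q-1}\sin\frac{\pi p}q\sin\frac{\pi(p+1)}q=e^{\mathrm i\theta_i/q}\cos\frac\pi q.$$

Apply Lemma 2 with

$$a(y)=\bigotimes_{i=1}^B(\cos y_i,\sin y_i),\qquad b(\alpha)=\bigotimes_{i=1}^B\big(\cos(\theta_i/q),\sin(\theta_i/q)\big).$$

The correlation is

$$c=\cos^B(\pi/q)\ge e^{-10B/q^2}\ge e^{-L}=8\epsilon.$$

The second-moment matrix of $b$ is diagonal by symmetry, and Eq. (C2) allows $s=(2/3)^B$. Since $q\ge10$,

$$N_s+1\ge\tfrac18\big(\tfrac32e^{-1/5}\big)^B\ge\tfrac18e^{B/5}.$$

The claim follows from $B\ge\sqrt{KL}/363-1$.

*(b)* Take $q=1$ and $h=\lfloor L/3\rfloor\le B$. Give each block a qubit in the state $|0\rangle$, let its parameters drive rotations $e^{-\mathrm i\alpha_jY/2}$, and measure $X$. Given $\alpha$, the outcomes $y_i\in\{\pm1\}$ are independent with means $\sin\theta_i$. By Eq. (C2), $v=\mathbb E\sin^2\theta_i\ge1/3$.

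Index the coordinates of $a$ and $b$ by the $h$-element sets $I$ of blocks, and put

$$a_I=\binom Bh^{-1/2}\prod_{i\in I}y_i,\qquad b_I=\binom Bh^{-1/2}\prod_{i\in I}\sin\theta_i.$$

Then $c=v^h\ge e^{-L}$ and $s=v^h/\binom Bh$. Lemma 2 gives $N_s+1\ge v^h\binom Bh/8$, which implies the claim.

*(c)* Use the circuit of (b) with $B=\lfloor mr/3\rfloor$ blocks of $\lceil2/r\rceil$ parameters. Within the patch, each $\theta_i$ can be set independently to $\pm\pi/2$. The outcomes are then deterministic, so $f_o$ displays the whole truth table of $o$. This gives $2^{2^B}$ landscapes at pairwise supremum distance $2$, and Eq. (C1) applies. ∎

### 3. Derivative bounds alone: Proof of Proposition 1

We use random polynomials of Kahane–Salem–Zygmund type [19]. Let $m$ be large, $h=\lfloor\ln m/(2\ln\ln m)\rfloor$ and $N=\binom mh$. For signs $s_I$ indexed by the $h$-element subsets of the parameters, put

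$$f_s(\alpha)=\frac1{3\sqrt m}\sum_{|I|=h}s_I\prod_{j\in I}\alpha_j.$$

There are at most $2^m$ nonzero partial derivatives, counting order zero. Each is multilinear, so its absolute value is maximized at one of the $2^m$ vertices of the patch.

For uniformly random $s$, a derivative of order $k\le h$ at a vertex is a sum of independent signs. Its squared coefficients add up to

$$\frac1{9m}\binom{m-k}{h-k}m^{-(h-k)}\le\frac1{9m}.$$

By Hoeffding's inequality, it exceeds $1$ in absolute value with probability at most $2e^{-9m/2}$. A union bound shows that at least half of all sign vectors satisfy every derivative bound. For these, $f_s$ is the landscape on the patch of the channel that prepares the qubit state $(1+f_s(\alpha)Z)/2$, with observable $Z$. Outside the patch, clip $f_s$ to $[-1,1]$ in this formula.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. A greedy choice therefore gives at least $e^{N/8}/2$ admissible vectors with pairwise Hamming distances above $N/4$. The monomials are orthogonal with squared norm $(3m)^{-h}$, so any two chosen vectors satisfy

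$$\|f_s-f_{s'}\|_\mu^2\ge\frac{N(3m)^{-h}}{9m}\ge\frac{(3h)^{-h}}{9m}\ge\frac{m^{-3/2}}9>\frac4{m^2}.$$

Equation (C1) now gives $N_s\ge N/8-2=m^{\Omega(\log m/\log\log m)}$. ∎
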